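\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calY}{\mathcal{Y}}
\DeclareMathOperator{\prox}{prox}

\title{A Short Convergence Proof for Variance-Reduced\\ Stochastic Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Zhao, Haskell and Feng for stochastic matrix factorization with variance reduction. A noisy proximal step nearly minimizes the model that the exact step minimizes. This observation gives a descent inequality in one chain of estimates, and the noise cancels when the inequality is summed over an outer iteration. The same elementary fact about strongly convex functions also gives the smoothness of the loss. We obtain the theorem with a smaller constant and for a larger range of parameters.
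\end{abstract}

\section{Introduction}

In matrix factorization one looks for a dictionary $W\in\R^{d\times k}$ whose columns can be combined to approximate each of $n$ data vectors. When $n$ is large, \emph{stochastic matrix factorization} (SMF) algorithms update $W$ from small random batches of data~\cite{Mairal}. Zhao, Haskell and Feng~\cite{ZHF} applied the proximal stochastic variance-reduced gradient (SVRG) method~\cite{JZ,XZ,Reddi} to a broad family of SMF problems. Their main result, \cite[Theorem~1]{ZHF}, bounds the expected squared gradient mapping by an explicit constant divided by the number of iterations.

Their proof has two parts. The first establishes smoothness of the loss through Danskin's theorem, the maximum theorem and a perturbation estimate. The second follows Reddi et al.~\cite{Reddi}. It applies a three-point inequality to the exact step and to the noisy step, bounds the resulting cross term, and builds a Lyapunov function whose weights solve a backward recursion.

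{\bf Main Contributions}.
We replace the machinery in both parts by one textbook fact (Lemma~\ref{lem:sc}). If $Q$ is $\mu$-strongly convex with minimizer $u^*$, and $p\in\partial Q(u)$, then
\[
\frac{\mu}{2}\|u-u^*\|^2\;\le\; Q(u)-\min Q\;\le\;\frac{1}{2\mu}\|p\|^2 .
\]
Applied to the regression problem that defines the loss, this gives smoothness. Applied to the model minimized by the \emph{exact} proximal step, it gives descent. There the left inequality, at the current iterate, produces the gradient mapping, and the right inequality, at the next iterate, produces the gradient error. The objective is never evaluated at the exact step, so no cross term is left over. An unweighted sum then finishes the proof. The rate is that of~\cite{ZHF}; what we offer is the argument, together with the better constants that fall out of it.

{\bf Related works}.
The simplest earlier analysis of nonconvex proximal SVRG that we know is due to Li and Li~\cite{LL18,LL22}, who already dispensed with the Lyapunov function. Their proof still passes through the objective at the exact step. It needs a separate lemma for the cross term, and a tuned Young inequality for the distance to the snapshot. All three steps are absent here. Their theorem also takes smoothness as a hypothesis, and its step-size condition does not cover that of~\cite{ZHF} (Remark~\ref{rmk:range}). Another standard route bounds the computed step first and converts it to the gradient mapping afterwards~\cite[Lemmas~3 and~4]{ZX}. That conversion loses constant factors, and we do not need it.

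Our descent inequality (Lemma~\ref{lem:descent}) joins two known ones. Without a regularizer or constraint it is Lemma~2 of the PAGE paper~\cite{PAGE}. Without gradient error, its proof reduces to the two basic inequalities for the forward--backward envelope, which is the minimum value of the model~\cite[Proposition~2.2]{STP}. Fatkhullin and He~\cite{FH} use this envelope to measure stationarity for stochastic mirror descent. The idea of charging the variance of a whole outer iteration to the progress made during it appears in~\cite{AH,LL18}. Lemmas~\ref{lem:smooth} and~\ref{lem:var} are versions of the two key lemmas of~\cite{ZHF}, and we prove both from scratch. The first goes back to~\cite{Mairal}, and our proof uses standard perturbation ideas~\cite{BS}. The second is the classical variance formula for sampling without replacement.

{\bf Notations}.
We write $[n]=\{1,\dots,n\}$. Norms and inner products are Euclidean (Frobenius for matrices), and $\partial$ is the convex subdifferential. The function $\delta_{\mathcal X}$ equals $0$ on $\mathcal X$ and $\infty$ elsewhere. The point $\prox_F(x)$ minimizes $F+\frac12\|\cdot-x\|^2$. A function $Q$ is $\mu$-strongly convex, for $\mu>0$, if $Q-\frac\mu2\|\cdot\|^2$ is convex.

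\section{Problem Formulation}

The setting is that of~\cite{ZHF}. We are given data $y_1,\dots,y_n\in\R^d$, with $n\ge2$. The dictionary $W$, the coefficient vector $h$ and the outlier vector $r$ are constrained to sets $\calC\subseteq\R^{d\times k}$, $\calH\subseteq\R^k$ and $\calR\subseteq\R^d$. Their regularizers $\psi$, $\varphi$ and $\phi$ take values in $[0,\infty]$, and each is finite somewhere on the corresponding set. Put
\begin{equation}\label{eq:loss}
\widetilde\ell(y,W,h,r)=\tfrac12\|y-Wh-r\|^2+\varphi(h)+\phi(r),\qquad
g_i(W)=\inf_{h\in\calH,\,r\in\calR}\widetilde\ell(y_i,W,h,r).
\end{equation}
The problem is to find
\[
f^*=\min_{W\in\calC}f(W),\qquad\text{where}\quad f=g+\psi,\quad g=\frac1n\sum_{i=1}^n g_i .
\]
Formulations without outliers correspond to $\calR=\{0\}$ and $\phi=0$. We abbreviate $\psi'=\psi+\delta_\calC$.

\section{Algorithm}\label{sec:algo}

{\bf Assumptions}.
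The algorithm requires the following.
\begin{itemize}
\item[\bf(A1)] The regularizers $\psi,\varphi,\phi$ are proper, closed and convex.
\item[\bf(A2)] The sets $\calC,\calH,\calR$ are closed and convex.
\end{itemize}

{\bf Algorithm Description}.
Let $(h_i(W),r_i(W))$ attain the infimum in~\eqref{eq:loss}, and set
\[
G_i(W)=\bigl(Wh_i(W)+r_i(W)-y_i\bigr)\,h_i(W)^T .
\]
Algorithm~1 of~\cite{ZHF} takes a step size $\eta>0$, integers $m,S\ge1$, a batch size $b\in[n]$ and a starting point $W^{0,0}\in\calC$. For $s=0,\dots,S-1$ and $t=0,\dots,m-1$, it draws a uniformly random $b$-element set $\calB_{s,t}\subseteq[n]$, independently of the past, and computes
\begin{align*}
V_{s,t}&=\frac1b\sum_{i\in\calB_{s,t}}\bigl(G_i(W^{s,t})-G_i(W^{s,0})\bigr)+\frac1n\sum_{i=1}^nG_i(W^{s,0}),\\
W^{s,t+1}&=\prox_{\eta\psi'}\bigl(W^{s,t}-\eta V_{s,t}\bigr).
\end{align*}
Each outer iteration ends by setting $W^{s+1,0}=W^{s,m}$. The output $W_{\rm final}$ is $W^{s,t}$ for an independent, uniformly random pair with $0\le s<S$ and $t\in[m]$. This is Option~I, the output rule analyzed in~\cite{ZHF}.

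\section{Convergence Analysis}

{\bf Additional assumptions}.
We keep the numbering of~\cite{ZHF}. Assumptions (A1)--(A5) are in force throughout this section.
\begin{itemize}
\item[\bf(A3)] A compact set $\calY$ contains $y_1,\dots,y_n$.
\item[\bf(A4)] For each $(y,W)\in\calY\times\calC$, the function $\widetilde\ell(y,W,\cdot,\cdot)$ is strongly convex on $\calH\times\calR$.
\item[\bf(A5)] The set $\calC$ is compact.
\end{itemize}

\begin{remark}
The modulus in (A4) may depend on $(y,W)$. In~\cite{ZHF}, (A5) also imposes compactness or coercivity in $h$ and $r$, which we will not use.
\end{remark}

\subsection{Key Lemmas and Main Results}

{\bf Definitions}.
Stationarity of $W\in\calC$ is measured by the gradient mapping
\[
\Gamma(W)=\frac1\eta\Bigl(W-\prox_{\eta\psi'}\bigl(W-\eta\nabla g(W)\bigr)\Bigr),
\]
which is denoted by $\Gamma_{f',\eta}(W)$ in~\cite{ZHF}. We also set
\[
\alpha=\frac{n-b}{b(n-1)},\qquad e_{s,t}=V_{s,t}-\nabla g(W^{s,t}),\qquad \Delta=f(W^{0,0})-f^* .
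\]
We assume $\Delta<\infty$, since the bounds below are trivial otherwise.

\begin{lemma}[Smoothness]\label{lem:smooth}
On an open neighborhood of $\calC$, the infimum in~\eqref{eq:loss} is attained at a unique point, $g_i$ is differentiable with $\nabla g_i=G_i$, and $G_i$ is Lipschitz.
\end{lemma}

From now on, $L>0$ is \emph{any} common Lipschitz constant of $G_1,\dots,G_n$ on $\calC$. The constant $L$ of~\cite{ZHF} is one such choice.

\begin{lemma}[Variance]\label{lem:var}
For all $s$ and $t$, we have $\E\|e_{s,t}\|^2\le\alpha L^2\,\E\|W^{s,t}-W^{s,0}\|^2$.
\end{lemma}

\begin{lemma}[Descent]\label{lem:descent}
Let $\psi'(W)<\infty$, let $V\in\R^{d\times k}$ be arbitrary, and let $W^+=\prox_{\eta\psi'}(W-\eta V)$. Then
\begin{equation}\label{eq:descent}
\frac\eta2\|\Gamma(W)\|^2\le f(W)-f(W^+)+\frac\eta2\|V-\nabla g(W)\|^2-\Bigl(\frac1{2\eta}-\frac L2\Bigr)\|W^+-W\|^2 .
\end{equation}
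\end{lemma}

\begin{theorem}\label{thm:main}
Let $\eta=1/(\theta L)$, where $\theta\ge1$ and $\theta(\theta-1)\ge\frac12m(m-1)\alpha$. Then
\[
\E\|\Gamma(W_{\rm final})\|^2\le\frac{2\Delta}{\eta\,mS}.
\]
\end{theorem}

Since $2m(m+1)\ge\frac12m(m-1)$, and $0<\frac12-\eta L<\frac12$ when $\theta>2$, the original statement follows at once.

\begin{corollary}[{\cite[Theorem~1]{ZHF}}]\label{cor:ZHF}
Let $\eta=1/(\theta L)$, where $\theta>2$ and $\theta(\theta-1)\ge2m(m+1)\alpha$. Then
\[
\E\|\Gamma(W_{\rm final})\|^2\le\frac{f(W^{0,0})-f^*}{\eta\,(1/2-\eta L)}\cdot\frac1{mS}.
\]
\end{corollary}

\begin{remark}\label{rmk:range}
In our notation, \cite[Theorem~5]{LL22} requires $\theta\ge1+2m/\sqrt b$. This implies the condition of Theorem~\ref{thm:main}, because $\alpha\le1/b$. For $b=1$ and $m=10$, the least admissible integer $\theta$ is $21$ in~\cite{LL22}, $16$ in Corollary~\ref{cor:ZHF} and $8$ in Theorem~\ref{thm:main}.
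\end{remark}

\subsection{Proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:smooth}]
Fix $i$. Write $z=(h,r)$ and
\[
q(W,z)=\tfrac12\|y_i-Wh-r\|^2,\qquad Q_W(z)=q(W,z)+\varphi(h)+\phi(r)+\delta_{\calH\times\calR}(z).
\]
Passing from $Q_W$ to $Q_{W'}$ adds a quadratic in $z$ whose Hessian tends to zero as $W'\to W$. By (A4), each $W\in\calC$ is therefore the center of an open ball on which the functions $Q_{W'}$ share a modulus of strong convexity. Finitely many of these balls cover $\calC$. On their union $\calU$, every $Q_W$ is $\mu$-strongly convex for a single $\mu>0$, and so has a unique minimizer $z(W)$.

Let $W,W'\in\calU$, $z=z(W)$ and $z'=z(W')$. Since $0\in\partial Q_{W'}(z')$, the vector $\nabla_zq(W,z')-\nabla_zq(W',z')$ lies in $\partial Q_W(z')$. Lemma~\ref{lem:sc} gives
\begin{equation}\label{eq:stable}
\mu\|z-z'\|\le\|\nabla_zq(W,z')-\nabla_zq(W',z')\| .
\end{equation}
With $W'$ held fixed, this shows that $z(\cdot)$ is bounded on $\calU$. Polynomial maps are Lipschitz on bounded sets, so \eqref{eq:stable} now shows that $z(\cdot)$ is Lipschitz on $\calU$. Hence so is $G_i(W)=(\nabla_Wq)(W,z(W))$. Finally, the minimality of $z$ and $z'$ gives
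\[
q(W',z')-q(W,z')\le g_i(W')-g_i(W)\le q(W',z)-q(W,z).
\]
Since $\|z'-z\|=O(\|W'-W\|)$, both outer expressions equal $\langle G_i(W),W'-W\rangle+O(\|W'-W\|^2)$. Thus $\nabla g_i(W)=G_i(W)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:var}]
Condition on everything that precedes the draw of $\calB_{s,t}$. Put $a_i=G_i(W^{s,t})-G_i(W^{s,0})$ and $c_i=a_i-\frac1n\sum_ja_j$. By Lemma~\ref{lem:smooth}, $e_{s,t}=\frac1b\sum_{i\in\calB_{s,t}}c_i$. The $c_i$ sum to zero, so $\sum_{i\ne j}\langle c_i,c_j\rangle=-\sum_i\|c_i\|^2$. The conditional mean of $\|e_{s,t}\|^2$ is therefore
\[
\frac1{b^2}\Bigl(\frac bn-\frac{b(b-1)}{n(n-1)}\Bigr)\sum_i\|c_i\|^2
=\frac\alpha n\sum_i\|c_i\|^2\le\frac\alpha n\sum_i\|a_i\|^2\le\alpha L^2\|W^{s,t}-W^{s,0}\|^2 .
\]
Now take expectations.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:descent}]
The model
\[
Q(X)=g(W)+\langle\nabla g(W),X-W\rangle+\frac1{2\eta}\|X-W\|^2+\psi'(X)
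\]
is $(1/\eta)$-strongly convex, has minimizer $W-\eta\Gamma(W)$, and satisfies $Q(W)=f(W)$. Put $e=V-\nabla g(W)$. The point $W^+$ minimizes $Q+\langle e,\cdot\rangle$, which means that $-e\in\partial Q(W^+)$. Hence
\[
f(W^+)+\Bigl(\frac1{2\eta}-\frac L2\Bigr)\|W^+-W\|^2
\;\le\; Q(W^+)
\;\le\;\min Q+\frac\eta2\|e\|^2
\;\le\; f(W)-\frac\eta2\|\Gamma(W)\|^2+\frac\eta2\|e\|^2 .
\]
The first inequality follows by integrating the $L$-Lipschitz gradient $\nabla g$ along the segment $[W,W^+]\subseteq\calC$. The second is Lemma~\ref{lem:sc}(b) at $W^+$, and the third is Lemma~\ref{lem:sc}(a) at $W$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
The function $\psi'$ is finite at every iterate and there are finitely many sample paths, so all expectations below are finite. Fix $s$ and put $D=\sum_{t=0}^{m-1}\E\|W^{s,t+1}-W^{s,t}\|^2$. The difference $W^{s,t}-W^{s,0}$ is a sum of $t$ steps, so $\E\|W^{s,t}-W^{s,0}\|^2\le tD$ by Cauchy--Schwarz. Lemma~\ref{lem:var} and the condition on $\theta$ give
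\begin{equation}\label{eq:cancel}
\frac\eta2\sum_{t=0}^{m-1}\E\|e_{s,t}\|^2\le\frac{L}{2\theta}\cdot\frac{m(m-1)\alpha}2\,D\le\frac{(\theta-1)L}2\,D=\Bigl(\frac1{2\eta}-\frac L2\Bigr)D .
\end{equation}
Sum \eqref{eq:descent} over the $m$ inner iterations and take expectations. By~\eqref{eq:cancel}, the last two terms together contribute at most zero, so
\[
\frac\eta2\sum_{t=0}^{m-1}\E\|\Gamma(W^{s,t})\|^2\le\E f(W^{s,0})-\E f(W^{s+1,0}).
\]
At the last iterate $W^{S,0}$, use \eqref{eq:descent} with $V=\nabla g(W^{S,0})$. Since $\theta\ge1$, it gives $\frac\eta2\|\Gamma(W^{S,0})\|^2\le f(W^{S,0})-f^*$. Adding these bounds yields
\begin{equation}\label{eq:total}
\sum_{s=0}^{S-1}\sum_{t=0}^{m-1}\E\|\Gamma(W^{s,t})\|^2+\E\|\Gamma(W^{S,0})\|^2\le\frac{2\Delta}\eta .
\end{equation}
The left side has one term for each of the $mS+1$ iterates, and $\E\|\Gamma(W_{\rm final})\|^2$ is the average of $mS$ of these terms.
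\end{proof}

\begin{remark}[Output rule]
Option~I in~\cite{ZHF} samples $t$ from $\{1,\dots,m\}$, whereas the sum in the proof given there runs over $\{0,\dots,m-1\}$. Inequality~\eqref{eq:total} covers both conventions.
\end{remark}

\begin{remark}[Inexact gradients]
Suppose that the update uses $V_{s,t}+E_{s,t}$, where the error $E_{s,t}$ is any function of the batches drawn so far. In~\eqref{eq:descent}, bound $\|e_{s,t}+E_{s,t}\|^2$ by $2\|e_{s,t}\|^2+2\|E_{s,t}\|^2$. If $\theta\ge1$ and $\theta(\theta-1)\ge m(m-1)\alpha$, the right side of~\eqref{eq:cancel} absorbs twice its left side. The same sum then gives
\[
\E\|\Gamma(W_{\rm final})\|^2\le\frac2{mS}\Bigl(\frac\Delta\eta+\sum_{s,t}\E\|E_{s,t}\|^2\Bigr).
\]
For square-summable errors this is the $O(1/(mS))$ rate of~\cite[Theorem~2]{ZHF}.
\end{remark}

\section{Technical Lemma}

The two inequalities below are the standard quadratic growth and Polyak--\L ojasiewicz bounds; see~\cite{KNS} for background.

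\begin{lemma}\label{lem:sc}
Let $Q$ be a proper, closed, $\mu$-strongly convex function on a Euclidean space, and let $u^*$ be its minimizer. Then
\begin{itemize}
\item[\rm(a)] $Q(u)-\min Q\ge\frac\mu2\|u-u^*\|^2$ for every $u$;
\item[\rm(b)] $Q(u)-\min Q\le\frac1{2\mu}\|p\|^2$ whenever $p\in\partial Q(u)$.
\end{itemize}
In particular, $\mu\|u-u^*\|\le\|p\|$ whenever $p\in\partial Q(u)$.
\end{lemma}

\begin{proof}
If $p\in\partial Q(u)$, then $p-\mu u$ is a subgradient at $u$ of the convex function $Q-\frac\mu2\|\cdot\|^2$. This says that, for all $v$,
\[
Q(v)\ge Q(u)+\langle p,v-u\rangle+\frac\mu2\|v-u\|^2 .
\]
Taking $(u,p)=(u^*,0)$ gives (a). The right side is always at least $Q(u)-\|p\|^2/(2\mu)$, which gives (b).
\end{proof}

\end{document}
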